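# The Butterfly Cascade: Removing Artificial Local Minimizers from Polynomial MPCCs with a Closed Projection

Claude

*Autonomous unpublished manuscript*

**Abstract** Mathematical programs with complementarity constraints often contain implicit variables, which do not enter the objective function. They can create artificial local minimizers, which are not locally optimal over the projection of the feasible set onto the other variables. We prove that these can be removed at polynomial cost. Given quadratic constraints with rational coefficients whose projection is closed, we construct in polynomial time a new description of the projection, with bounded auxiliary variables, that has no artificial local minimizer for any objective function. No convexity, constraint qualification or bound on the implicit variables is required, and closedness is necessary. If the implicit variables are bounded, the coefficients may be arbitrary continuous functions of the other variables. The construction chains constraints shaped like the wings of the butterfly relaxation. The result is structural: it involves extremely small numbers, and it concerns local minimizers rather than stationary points.

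## 1 Introduction

This paper studies a Mathematical Program with Complementarity Constraints (MPCC) whose variables are split into two groups,

$$\min_{x\in\mathbb R^n,\ z\in\mathbb R^m} f(x)\ \text{ s.t. }\ g(x,z)\le 0,\ h(x,z)=0,\ 0\le G(x,z)\perp H(x,z)\ge 0. \tag{1}$$

The *implicit* variables $z$ only serve to model feasibility. They may be multipliers, equilibrium states, binary indicators or the weights of a model. Let $\mathcal Z$ be the feasible set of (1). The problem one wants to solve is

$$\min f(x)\ \text{ s.t. }\ x\in\mathcal X:=\{x\mid \exists z,\ (x,z)\in\mathcal Z\}. \tag{2}$$

The two problems have the same global minimizers in $x$. A local minimizer $(\bar x,\bar z)$ of (1) is called *artificial* if $\bar x$ is not a local minimizer of (2).

Much of the work on MPCCs aims at stronger stationarity of limit points. The relaxation of Scholtes [19] has C-stationary limits, those of [12, 13] have M-stationary limits, and the method of [17] computes B-stationary points, each under suitable assumptions. The butterfly relaxation of Dussault, Haddou and Migot [9] was designed to escape from undesirable points, and in an affine setting it reaches S-stationary ones. However, no necessary optimality condition for (1) can exclude an artificial local minimizer.

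*Example 1* The motivating example of [9] is

$$\min\ -x\ \text{ s.t. }\ x\le 1,\ 0\le x\perp z\ge 0 .$$

Here $\mathcal X=[0,1]$, and every point $(0,z)$ with $z>0$ is an artificial local minimizer. The butterfly relaxation replaces this ray by a wing $x\le t_2\theta_{t_1}(z)$. When $\theta$ is strictly increasing, the objective decreases along the boundary of the wing. Now add the constraint $z\le 1$, which does not change $\mathcal X$. The relaxed problem then has the local minimizer $(t_2\theta_{t_1}(1),1)$, which converges to the artificial point $(0,1)$.

Artificial minimizers can also be strict and nondegenerate, as is $(2,-1)$ for the problem $\min\{-x\mid x=z^3-3z,\ |z|\le3\}$.

Dempe and Dutta [7] exhibited this defect in the KKT reformulation of bilevel programs. It also affects duality-based reformulations [8] and cardinality constraints [5], and Benko and Mehlitz [3] identified it as a general feature of implicit variables. Levin, Kileel and Boumal [15] showed that a parametrization preserves local minimizers for all objectives exactly when it is an open map, and that many usual parametrizations are not open.

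Two general remedies are available. One can use the minimal constraint violation over $z$ as a function of $x$, but evaluating it is a global optimization problem. For polynomial data one can eliminate $z$, but the degrees may grow exponentially with $m$. We know of no general construction of polynomial size, and we provide one.

The idea is as follows. When $\bar x$ is perturbed, there may be no feasible $z$ near $\bar z$. We keep a point near $\bar z$ as an approximate solution and append a new exact solution, multiplied by a power of the residual so that it enters continuously from zero. The danger is that this has to be repeated indefinitely. To prevent it, we bound the gradient of the residual by a concave function of the residual, which is a wing in the sense of [9]. The residuals allowed by this constraint occupy only a few orders of magnitude, so a short cascade suffices.

The paper establishes four results.

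1. If the constraints of (1) are quadratic with rational coefficients and $\mathcal X$ is closed, one can compute in polynomial time a description of $\mathcal X$ with bounded auxiliary variables and no artificial local minimizer, for any $f$ (Theorem 3). Closedness is necessary.
2. If the constraints are quadratic in $z$ and $z$ is bounded, their coefficients may be arbitrary continuous functions of $x$. The new description is then obtained from a universal system that depends only on the dimensions (Theorems 1 and 2).
3. In the setting of item 1, unbounded implicit variables can be replaced by polynomially many bounded ones. This rests on Proposition 1.
4. In both settings, the new description also preserves the connected components of all sublevel sets, and their cohomology up to a prescribed degree (Corollary 1).

Several ingredients come from earlier work. Rapidly decreasing sequences as substitutes for generic points are standard in real complexity theory, see Koiran [14]. Lemma 4 uses the argument of Ekeland [10]. Fibrewise joins were used by Basu and Zell [2] to preserve homology under projection. Layered certificates whose number is bounded by a dimension appear, for another purpose, in the dual of Ramana [18].

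Section 2 collects definitions and tools. Section 3 introduces the butterfly cascade, and Section 4 proves the main theorems and discusses their sharpness. Section 5 gives applications, and Section 6 lists limitations and open questions. A technical lemma is proved in the appendix.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of all ones, and $\Sigma_M$ is the unit simplex of $\mathbb R^M$. For a subset $\mathcal Y$ of a product space, $\mathcal Y(x):=\{\xi\mid (x,\xi)\in\mathcal Y\}$ is its fibre over $x$.

### 2.1 Lifts and Local Minimizers

**Definition 1** A *lift* of $\mathcal X\subseteq\mathbb R^n$ is a closed set $\mathcal Y\subseteq\mathbb R^n\times[-1,1]^\nu$ whose projection onto $\mathbb R^n$ is $\mathcal X$. It is *faithful* if, for every $(\bar x,\bar\xi)\in\mathcal Y$ and every sequence $x^i\to\bar x$ in $\mathcal X$,

$$\operatorname{dist}(\bar\xi,\mathcal Y(x^i))\to0 .$$

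Faithfulness means that the projection $\mathcal Y\to\mathcal X$ is open. The next lemma is the easy half of [15, Theorem 2.3].

**Lemma 1** *Let $\mathcal Y$ be a faithful lift of $\mathcal X$, let $f:\mathcal X\to\mathbb R$ be any function, and let $(\bar x,\bar\xi)\in\mathcal Y$. Then $(\bar x,\bar\xi)$ is a local minimizer of $f$ on $\mathcal Y$ if and only if $\bar x$ is a local minimizer of $f$ on $\mathcal X$.*

***Proof*** A sequence in $\mathcal Y$ that converges to $(\bar x,\bar\xi)$ with values below $f(\bar x)$ projects to such a sequence in $\mathcal X$. Conversely, such a sequence in $\mathcal X$ lifts to one in $\mathcal Y$ by faithfulness. □

*Remark 1* We use three operations on polynomial systems.

(a) *New variables.* Adding variables in $[-1,1]$ that are continuous functions of the existing ones preserves faithfulness, and preserves the fibres up to homeomorphism. Products of variables in $[-1,1]$ can be added in this way. For $K=2^\kappa$ and $v\in[0,1]$, so can $v^K$ and $v^{1/K}$, using $\kappa$ quadratic equations each and sign constraints. Hence the systems below become quadratic at a cost polynomial in their length and in $\kappa$.

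(b) *Substitution.* If $\mathbb Y$ is a faithful lift of $\mathbb X$ and $a(\cdot)$ is continuous, then $\{(x,\xi)\mid(a(x),\xi)\in\mathbb Y\}$ is a faithful lift of $a^{-1}(\mathbb X)$.

(c) *Scaling.* Let $F(y,\xi)\le0$ be a polynomial system of degree at most $d\ge1$ in $\xi$ that forces $-e\le\xi\le e$. Then
$$\omega^dF(y,\zeta/\omega)\le0,\qquad -\omega e\le\zeta\le\omega e$$
is a polynomial system. For $\omega>0$ it says that $\zeta/\omega$ solves the original system. For $\omega=0$ it says that $\zeta=0$.

**Lemma 2** *Let $\mathcal Y$ be a faithful lift of $\mathcal X$ and $r\ge0$. The points*
$$(x,\omega,\omega_1\xi^1,\dots,\omega_{r+2}\xi^{r+2}),\qquad \omega\in\Sigma_{r+2},\ \xi^j\in\mathcal Y(x),$$
*form a faithful lift of $\mathcal X$ whose fibres are $r$-connected.*

***Proof*** The set is closed because the $\xi^j$ are bounded. Along a sequence $x^i\to\bar x$, keep $\omega$ fixed and follow each $\xi^j$. A fibre is a join of $r+2$ non-empty compact sets, so it is $r$-connected [16, Lemma 2.3]. □

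### 2.2 Semialgebraic Sets

An $\exists\forall$ formula is a first-order formula over the reals, with integer coefficients, in which a block of existential quantifiers is followed by a block of universal ones. Either block may be empty. Its length is its number of bits, monomials being written as products of variables. We use the following results.

**(F1)** [1, Theorem 14.16] There is an absolute constant $c_0$ such that a set defined by an $\exists\forall$ formula of length $L\ge2$ is a Boolean combination of sign conditions on integer polynomials whose degrees and coefficient bit sizes are at most $2^{L^{c_0}}$.

**(F2)** [4, Sections 2.8 and 9.3] Let $S$ be semialgebraic. Projections do not increase its dimension. If $S\subseteq\mathbb R^N\times\mathbb R^k$ has fibres of dimension at most $j$, then $\dim S\le N+j$. If $S\ne\emptyset$, then $\dim(\overline S\setminus S)<\dim S$. Finally, $S\subseteq\mathbb R^k$ has empty interior if and only if $\dim S<k$.

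**(F3)** [6] Let $p$ be a polynomial of degree 4 on $\mathbb R^m$, $m\ge 2$, with $p(\bar z)=0$ and $\nabla p(\bar z)=0$, and let $R=4\cdot9^{m-1}$. There is $C>0$ such that $\|\nabla p(z)\|\ge C|p(z)|^{1-1/R}$ near $\bar z$.

For $K\ge2$, the set of $K$-separated sequences is

$$\Delta_M(K):=\{\tau\in\mathbb R^M\mid 0<\tau_k\le\tau_{k-1}^K,\ k=1,\dots,M\},\qquad \tau_0:=\tfrac12 .$$

It has non-empty interior, and a subsequence of a $K$-separated sequence is $K$-separated. The following lemma, proved in the appendix, says that a suitable family with $N$ parameters cannot display $N+1$ separated scales.

**Lemma 3** *There is an absolute constant $c$ with the following property. Let $d\in\{1,2\}$, and let $\mathcal E\subseteq\mathbb R^N\times\mathbb R^d$ be defined by an $\exists\forall$ formula of length at most $L$, with $L\ge N+2$. Assume one of the following.*

*(a) Every fibre $\mathcal E(a)$ has empty interior in $\mathbb R^d$.*

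*(b) We have $d=1$ and $\mathcal E\subseteq\mathcal A\times(0,1]$ with $\mathcal A$ compact and semialgebraic. For each $\tau$, the set $\{a\mid(a,\tau)\in\mathcal E\}$ is closed. Each fibre $\mathcal E(a)$ is bounded away from zero.*

*If $K\ge2^{L^c}$, then no fibre contains points $\tau^1,\dots,\tau^{N+1}$ with $(\tau^1,\dots,\tau^{N+1})\in\Delta_{d(N+1)}(K)$.*

Our algorithms use the constant $c$ to choose exponents. They do not perform quantifier elimination.

## 3 The Butterfly Cascade

We first treat a universal problem. Fix $m\ge2$ and $\ell\ge1$. Let $a\in\mathbb R^N$ list the coefficients of $\ell$ polynomials $q_1(a,\cdot),\dots,q_\ell(a,\cdot)$ of degree at most two on $\mathbb R^m$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^N$. Define

$$p(a,z):=(\|z\|^2-1)^2+\sum_{j=1}^\ell q_j(a,z)^2,\qquad \mathbb X:=\{a\in\mathbb B\mid\exists z,\ p(a,z)=0\}.$$

Thus $\mathbb X$ is the compact set of normalized quadratic systems that have a solution on the unit sphere. In this section, "polynomial" sizes are polynomial in $m$ and $\ell$.

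Put $M:=N+1$, $D:=16^m$ and $\theta(v):=v^{1-1/D}$. The *wing* of opening $\gamma\in[0,1]$ is

$$\mathcal W_\gamma(a):=\{z\mid p(a,z)\le1,\ \|\nabla_zp(a,z)\|\le\gamma\,\theta(p(a,z))\}. \tag{3}$$

Since $p\ge0$, it contains all zeros of $p(a,\cdot)$. Its points satisfy $\|z\|^2\le2$.

The next two lemmas explain the choice of $\theta$. The wing is wide enough to follow perturbations of $a$, and narrow enough to allow only a few scales of residuals.

**Lemma 4** *Let $0\le\bar\gamma<\gamma\le1$, let $\bar z\in\mathcal W_{\bar\gamma}(\bar a)$ with $p(\bar a,\bar z)<1$, and let $a^i\to\bar a$. There are $z^i\to\bar z$ with $z^i\in\mathcal W_\gamma(a^i)$ for all large $i$.*

***Proof*** If $p(\bar a,\bar z)>0$, both inequalities defining $\mathcal W_\gamma(\bar a)$ are strict at $\bar z$, and we take $z^i=\bar z$.

Otherwise, let $z^i$ minimize the continuous coercive function

$$z\mapsto p(a^i,z)^{1/D}+\frac\gamma D\|z-\bar z\| .$$

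The minimum is at most $p(a^i,\bar z)^{1/D}$, which tends to zero. Hence $z^i\to\bar z$ and $p(a^i,z^i)\to0$. If $p(a^i,z^i)=0$, then $z^i\in\mathcal W_\gamma(a^i)$. If not, the first term is differentiable at $z^i$, and by minimality its gradient has norm at most $\gamma/D$. This is the gradient inequality in (3). □

**Lemma 5** *There is $K=2^\kappa$, with $\kappa\ge1$ polynomially bounded and computable in polynomial time, such that no $a\in\mathbb B$ admits $z^1,\dots,z^M\in\mathcal W_1(a)$ with*
$$(p(a,z^1),\dots,p(a,z^M))\in\Delta_M(K).$$

***Proof*** Let

$$\mathcal E:=\{(a,\rho)\in\mathbb B\times(0,1]\mid \rho=p(a,z)\text{ for some }z\in\mathcal W_1(a)\}.$$

By Remark 1(a), it has an existential definition of polynomial length. For fixed $\rho$, the set of corresponding $a$ is closed because the wings are uniformly bounded.

Suppose that a fibre $\mathcal E(a)$ contains a sequence $\rho_i=p(a,z^i)\to0$ with $z^i\in\mathcal W_1(a)$. We may assume that $z^i$ converges, and its limit is a zero of $p(a,\cdot)$ and of its gradient. By (F3) and (3),

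$$C\rho_i^{1-1/R}\le\rho_i^{1-1/D}$$

for large $i$. This is impossible since $R<D$. So Lemma 3(b) applies. □

Fix this $K$. The *butterfly cascade* $\mathcal C_\gamma(a)$, for $a\in\mathbb B$ and $\gamma\in[0,1]$, is the set of vectors $\xi=(t_k,\rho_k,u^k)_{k=1,\dots,M}$ that satisfy

$$t_1=2^{-K},\qquad t_{k+1}=\rho_k^K\ \ (k<M),\qquad \rho_M=0, \tag{4}$$

and, for every $k$,

$$\begin{aligned}
&0\le\rho_k\le\gamma t_k,\qquad \|u^k\|^2\le2t_k^2,\qquad \hat p(a,u^k,t_k)=t_k^4\rho_k,\\
&\|\nabla_u\hat p(a,u^k,t_k)\|^2\,\rho_k^{2/D}\le\gamma^2t_k^6\rho_k^2 .
\end{aligned} \tag{5}$$

Here $\hat p(a,u,t):=t^4p(a,u/t)$, which is a polynomial. The meaning of (5) is simple:

- if $t_k=0$, it says that $\rho_k=0$ and $u^k=0$;
- if $t_k>0$, it says that $z^k:=u^k/t_k$ belongs to $\mathcal W_\gamma(a)$ and that $\rho_k=p(a,z^k)\le\gamma t_k$.

We include in $\xi$ the intermediate powers and roots of Remark 1(a). Then $\mathcal C_\gamma(a)$ is defined by a system of bounded degree and polynomial length in $(\gamma,a,\xi)$, and all entries of $\xi$ lie in $[-1,1]$. The sets $\mathcal C_\gamma(a)$ increase with $\gamma$.

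**Lemma 6** *The cascade has the following properties.*

*(a) For every $\gamma\in[0,1]$, the set $\mathcal C_\gamma(a)$ is non-empty if and only if $a\in\mathbb X$.*

*(b) If $0\le\bar\gamma<\gamma\le1$, $\bar\xi\in\mathcal C_{\bar\gamma}(\bar a)$ and $a^i\to\bar a$ in $\mathbb X$, then $\operatorname{dist}(\bar\xi,\mathcal C_\gamma(a^i))\to0$.*

***Proof*** (a) If $p(a,z)=0$, take $u^1=t_1z$, $\rho_1=0$, and let all later stages vanish. Conversely, given a point of the cascade, let $j$ be the first index with $\rho_j=0$. Then $t_j>0$ by (4), so $p(a,u^j/t_j)=0$.

(b) Let $j$ be the first index with $\bar\rho_j=0$. Then $\bar t_1,\dots,\bar t_j>0$, and all stages after $j$ vanish. For $k\le j$, Lemma 4 gives $z^{k,i}\in\mathcal W_\gamma(a^i)$ with $z^{k,i}\to\bar u^k/\bar t_k$. Starting from $t_1^i=2^{-K}$, set

$$\rho_k^i:=p(a^i,z^{k,i}),\qquad u^{k,i}:=t_k^iz^{k,i},\qquad t_{k+1}^i:=(\rho_k^i)^K\qquad(k\le j).$$

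These first $j$ stages converge to those of $\bar\xi$. Since $\bar\rho_k\le\bar\gamma\bar t_k<\gamma\bar t_k$, they satisfy (5) with opening $\gamma$ for large $i$. Moreover, $\rho^i_k>0$ for $k<j$ and large $i$.

If $\rho_j^i=0$, complete the vector by zeros.

If $\rho_j^i>0$, then $(\rho_1^i,\dots,\rho_j^i)\in\Delta_j(K)$, because $\rho_k^i\le t_k^i$. Lemma 5 gives $j<M$, so one more stage is available. As $a^i\in\mathbb X$, there is a unit vector $z^i$ with $p(a^i,z^i)=0$. Put $u^{j+1,i}:=t_{j+1}^iz^i$ and $\rho_{j+1}^i:=0$, and complete by zeros. The new stage tends to zero because $t^i_{j+1}\to0$.

In both cases we obtain points of $\mathcal C_\gamma(a^i)$, and they converge to $\bar\xi$. □

Lemma 6(b) requires a slightly larger opening, so a single cascade may fail to be faithful. We remove this loss by mixing several cascades.

Call $\gamma\in(0,1]$ *critical* for $a$ if some point of $\mathcal C_\gamma(a)$ is at positive distance from $\bigcup_{0\le\gamma'<\gamma}\mathcal C_{\gamma'}(a)$.

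**Lemma 7** *There is $K'=2^{\kappa'}$, with $\kappa'\ge1$ polynomially bounded and computable in polynomial time, such that, for every $a\in\mathbb B$ and every $(\gamma_1,\dots,\gamma_M)\in\Delta_M(K')$, at least one $\gamma_j$ is not critical for $a$.*

***Proof*** If $\gamma$ is critical for $a$, some open ball with rational centre and radius meets $\mathcal C_\gamma(a)$ and meets no $\mathcal C_{\gamma'}(a)$ with $\gamma'<\gamma$. This ball determines $\gamma$. So the critical openings for $a$ form a countable set, which has empty interior.

Criticality is expressed by the $\exists\forall$ formula

$$\exists\xi,\delta\ \forall\xi',\gamma':\quad \delta>0,\ \ \xi\in\mathcal C_\gamma(a),\ \ \big[\,0\le\gamma'<\gamma,\ \xi'\in\mathcal C_{\gamma'}(a)\ \Rightarrow\ \|\xi-\xi'\|^2\ge\delta\,\big],$$

which has polynomial length. Apply Lemma 3(a) with $d=1$. □

Define $\epsilon_1:=2^{-K'}$, $\epsilon_{j+1}:=(\epsilon_j/2)^{K'}$, and

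$$\gamma_j(\omega):=\epsilon_j(1-\omega_j/2),\qquad\omega\in\Sigma_M .$$

Since $\gamma_j(\omega)\in[\epsilon_j/2,\epsilon_j]$, we have

$$(\gamma_1(\omega),\dots,\gamma_M(\omega))\in\Delta_M(K')\quad\text{for all }\omega\in\Sigma_M. \tag{6}$$

The set we shall use is

$$\mathbb Y:=\big\{(a,\omega,\omega_1\xi^1,\dots,\omega_M\xi^M)\ \big|\ a\in\mathbb B,\ \omega\in\Sigma_M,\ \xi^j\in\mathcal C_{\gamma_j(\omega)}(a)\big\}. \tag{7}$$

The important feature of (7) is that a wing opens when the weight of its cascade decreases.

## 4 Theoretical Properties

We first prove that (7) is faithful, which settles the case of bounded implicit variables. We then remove the bound for polynomial data. Finally, we consider sublevel sets and constraint qualifications.

### 4.1 Absence of Artificial Local Minimizers

**Theorem 1** *Given $m\ge2$, $\ell\ge1$ and $r\ge0$, one can compute, in time polynomial in $m$, $\ell$ and $r$, a system $Q(a,\xi)\le0$ of quadratic inequalities with integer coefficients that defines a faithful lift of $\mathbb X$ with $r$-connected fibres.*

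***Proof*** We begin with the description of $\mathbb Y$. Apply Remark 1(c) to the $j$-th cascade with the weight $\omega_j$. The resulting system imposes no condition on a cascade of weight zero. But some weight is positive, which forces $a\in\mathbb X$, and then all cascades are non-empty by Lemma 6(a). So the system defines exactly $\mathbb Y$, and $\mathbb Y$ is a lift of $\mathbb X$. The constants $\epsilon_j$ are generated by repeated squaring, so the length is polynomial.

We now prove faithfulness. Let

$$\bar\eta=(\bar\omega,\bar\omega_1\bar\xi^1,\dots,\bar\omega_M\bar\xi^M)\in\mathbb Y(\bar a),\qquad \bar\xi^l\in\mathcal C_{\gamma_l(\bar\omega)}(\bar a),$$

let $a^i\to\bar a$ in $\mathbb X$, and fix $\delta\in(0,1)$. By (6) and Lemma 7, some $\gamma_j(\bar\omega)$ is not critical for $\bar a$. Hence there are $\gamma'<\gamma_j(\bar\omega)$ and $\tilde\xi\in\mathcal C_{\gamma'}(\bar a)$ with $\|\tilde\xi-\bar\xi^j\|\le\delta$.

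Move some weight to this cascade by setting

$$\omega:=(1-\alpha)\bar\omega+\alpha e_j,$$

where $e_j$ is the $j$-th unit vector and $\alpha\in(0,\delta]$ is so small that $\gamma_j(\omega)>\gamma'$. We choose $\xi^{l,i}\in\mathcal C_{\gamma_l(\omega)}(a^i)$ as follows.

- For $l=j$, Lemma 6(b) gives $\xi^{j,i}\to\tilde\xi$.
- For $l\ne j$ with $\bar\omega_l>0$, the weight has decreased, so $\gamma_l(\omega)>\gamma_l(\bar\omega)$. Lemma 6(b) gives $\xi^{l,i}\to\bar\xi^l$.
- For $l\ne j$ with $\bar\omega_l=0$, we have $\omega_l=0$ and take any point of the cascade.

The resulting points of $\mathbb Y(a^i)$ converge to a point within $C\delta$ of $\bar\eta$, where $C$ depends only on the dimensions. Since $\delta$ is arbitrary, $\operatorname{dist}(\bar\eta,\mathbb Y(a^i))\to0$.

Finally, apply Lemma 2, describing its set by Remark 1(c), and make the system quadratic by Remark 1(a). □

The universal system covers all programs with bounded implicit variables.

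**Theorem 2** *Assume that $g,h,G,H$ are polynomials of degree at most two in $z$ whose coefficients are continuous functions of $x$. Assume that every $x\in\mathcal X$ has a feasible $z$ with $\|z\|\le1$. Then, for every $r\ge0$, the set $\mathcal X$ has a faithful lift with $r$-connected fibres of the form*

$$\{(x,\xi)\mid Q(a(x),\xi)\le0\}.$$

*Here $Q$ is a system from Theorem 1, of size polynomial in $m$, $r$ and the number of constraints. The map $a$ is an explicit rational function of the coefficients without real poles, so it is as smooth as they are.*

***Proof*** Add the constraint $\|z\|^2\le1$, which does not change $\mathcal X$. Let $\alpha(x)$ be the vector of all coefficients. After division by $(m+1)(1+\|\alpha(x)\|^2)$, every constraint function is at most one in absolute value on the unit ball.

Replace each inequality $\varphi\le0$ by $\varphi+s^2=0$, and each complementarity pair by

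$$G_i=s^2,\qquad H_i=s'^2,\qquad ss'=0,$$

with new variables each time. In any solution, all implicit variables lie in $[-1,1]$. If there are $\mu$ of them, add one more so that the whole vector lies on the sphere of radius $\mu$, and rescale this sphere to the unit sphere.

We obtain quadratic equations that have a solution on the unit sphere if and only if $x\in\mathcal X$. Let $a(x)$ be their coefficient vector divided by one plus its squared norm. Then $a(x)\in\mathbb B$ and $\mathcal X=a^{-1}(\mathbb X)$. Theorem 1 and Remark 1(b) give the result. □

### 4.2 Unbounded Implicit Variables

When constraint qualifications fail, multipliers need not admit a locally bounded selection, even if $\mathcal X$ is compact. A second cascade deals with this situation.

**Proposition 1** *Let $P(w,v)\ge0$ be a polynomial of degree at most six with rational coefficients, and assume that*

$$\mathcal S:=\{w\in\mathbb R^{N}\mid\exists v,\ P(w,v)=0\}$$

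*is a compact subset of $[-1,1]^{N}$. One can compute in polynomial time a system of quadratic inequalities that defines a lift of $\mathcal S$.*

***Proof*** The polynomial $\hat P(w,u,t):=t^6P(w,u/t)$ is non-negative. Dividing $P$ by a constant, we may assume that $\hat P\le1$ when all its variables lie in $[-1,1]$. For $w\in[-1,1]^N$ and $t\in[0,1]$, let

$$\sigma(w,t):=\min_{-e\le u\le e}\hat P(w,u,t).$$

This function is continuous. For each $w\in\mathcal S$, it vanishes for all sufficiently small $t>0$.

We choose two exponents. First, the set

$$\mathcal E_1:=\{(w,t,s)\mid w\in[-1,1]^N,\ 0<t\le1,\ s=\sigma(w,t)\}$$

has an $\exists\forall$ definition of polynomial length, and its fibres are graphs. Lemma 3(a), with $d=2$, gives an exponent $K_1=2^{\kappa_1}$. Next, the set

$$\mathcal E_2:=\{(w,t)\in\mathcal S\times(0,1]\mid\sigma(w,t)\ge t^{K_1}\}$$

has an $\exists\forall$ definition of polynomial length, by repeated squaring. It satisfies the assumptions of Lemma 3(b) with $\mathcal A=\mathcal S$. This gives $K_2=2^{\kappa_2}$, which we take at least $K_1$. Both $\kappa_1$ and $\kappa_2$ are polynomially bounded.

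Consider the system, with $w$ and all $u^k$ in unit boxes,

$$t_1=2^{-K_2},\qquad t_{k+1}=\big(t_k\hat P(w,u^k,t_k)\big)^{K_2}\ \ (k=1,\dots,2N+1),\qquad t_{2N+2}=0. \tag{8}$$

All $t_k$ lie in $[0,1]$, so Remark 1(a) makes it a quadratic system of polynomial length.

If (8) holds, let $k$ be the first index with $t_{k+1}=0$. Then $t_k>0$ and $P(w,u^k/t_k)=0$, so $w\in\mathcal S$.

Conversely, let $w\in\mathcal S$. Choose each $u^k$ so that $\hat P(w,u^k,t_k)=s_k:=\sigma(w,t_k)$, and define $t_{k+1}$ by the recursion. Suppose that $s_1,\dots,s_{2N+1}$ are all positive. Then all $t_k$ are positive, and

$$t_{k+1}\le t_k^{K_2},\qquad t_{k+1}\le s_k^{K_2}.$$

We count two types of indices.

- If $s_k\ge t_k^{K_1}$, then $t_k\in\mathcal E_2(w)$. These $t_k$ form a $K_2$-separated sequence, so there are at most $N$ such indices.
- If $s_k<t_k^{K_1}$, then $(t_k,s_k)\in\mathcal E_1(w)$. Listed in order, these pairs form a $K_1$-separated sequence, so there are at most $N$ such indices.

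This contradicts the existence of $2N+1$ indices. Hence some $s_k$ vanishes, all later $t$'s vanish, and (8) holds. □

We can now prove the main result.

**Theorem 3** *Assume that $g,h,G,H$ are polynomials of degree at most two in $(x,z)$ with rational coefficients, and let $r\ge0$.*

*(a) If $\mathcal X$ is closed, one can compute, in time polynomial in $r$ and the length of the data, a system of quadratic inequalities that defines a faithful lift $\mathcal Y$ of $\mathcal X$ with $r$-connected fibres. In particular, for every function $f$, the local minimizers of $f$ on $\mathcal Y$ are exactly the points of $\mathcal Y$ that lie over local minimizers of (2).*

*(b) If $\mathcal X$ is not closed, it has no lift of any size.*

***Proof*** Part (b) holds because the projection of a closed subset of $\mathbb R^n\times[-1,1]^\nu$ is closed.

For (a), turn all constraints into quadratic equations with squared slack variables, as in the proof of Theorem 2. Let $F(x,z')$ be the sum of their squares, where $z'$ contains $z$ and the slacks. Define

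$$\iota(x):=\frac{(1,x)}{1+\|x\|^2}\in[-1,1]^{n+1}.$$

This map is a homeomorphism onto its image, never vanishes, and tends to zero as $\|x\|\to\infty$. For $w=(w_0,w')$, the relation $w=\iota(x)$ is equivalent to

$$w'=w_0x,\qquad w_0+x^Tw'=1. \tag{9}$$

Since $\mathcal X$ is closed, $\mathcal S:=\iota(\mathcal X)\cup\{0\}$ is compact, and $\mathcal X=\iota^{-1}(\mathcal S)$. The set $\mathcal S$ is of the form required in Proposition 1, with $v=(x,z')$ and

$$P(w,v):=\|w\|^2\Big(F(x,z')+\|w'-w_0x\|^2+(w_0+x^Tw'-1)^2\Big).$$

Proposition 1 describes $\mathcal S$ by quadratic inequalities whose implicit variables lie in a box. Rescale them into the unit ball and apply the construction of Theorem 2. The coefficients are polynomials in $w$, bounded on $[-1,1]^{n+1}$ by computable constants. We use such constants for the two normalizations in that proof. Then $a(w)$ is a polynomial map with rational coefficients, and for $w$ in the box we have $a(w)\in\mathbb X$ if and only if $w\in\mathcal S$.

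The final system consists of (9), the equation $a=a(w)$, and $Q(a,\xi)\le0$. The variables $w$ and $a$ are continuous functions of $x$ with entries in $[-1,1]$. By Remark 1(a) and (b), the system can be written with quadratic inequalities and defines a faithful lift of $\mathcal X$ with $r$-connected fibres. Lemma 1 gives the last assertion. □

The restriction to degree two is harmless, since products can be introduced as further implicit variables. Part (b) relies on the boundedness of the auxiliary variables. The next example shows that an assumption on $\mathcal X$ is needed even without it.

*Example 2* For the constraint $x_1z=x_2$, we have $\mathcal X=\{x\mid x_1\ne0\}\cup\{0\}$. The origin has no compact neighbourhood in $\mathcal X$. An open continuous surjection maps compact neighbourhoods to compact neighbourhoods. So no closed subset of any $\mathbb R^2\times\mathbb R^\nu$ has an open projection onto $\mathcal X$.

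### 4.3 Sublevel Sets and Constraint Qualifications

The lifts also create no new barriers between local minimizers.

**Corollary 1** *Let $\pi:\mathcal Y\to\mathcal X$ be the projection of a lift from Theorem 2 or Theorem 3(a), and let $S\subseteq\mathcal X$ be any subset, for instance a sublevel set of $f$. The map $\pi^{-1}(S)\to S$ induces a bijection between connected components, and isomorphisms in Čech cohomology in all degrees at most $r$.*

***Proof*** This map is a closed surjection because the auxiliary variables are bounded. Its fibres are connected, which gives the first assertion. They are also compact, semialgebraic and $r$-connected, so their reduced Čech cohomology vanishes in degrees at most $r$. The Vietoris–Begle theorem [20, Theorem 6.9.15] states that a closed surjection between paracompact Hausdorff spaces with such fibres induces isomorphisms in those degrees. □

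The constraints of our lifts are degenerate. In general, this cannot be avoided.

*Example 3* Let $\mathcal X$ be the union of three segments that meet only at a common endpoint $0$. Suppose that a semialgebraic faithful lift $\mathcal Y$ is a topological manifold, possibly with boundary. This would be the case under MFCQ [11] or MPCC-LICQ.

Triangulate $\mathcal Y$ so that $\pi^{-1}(0)$ is a subcomplex. By openness, $\pi^{-1}(0)$ has empty interior, so each maximal open simplex is mapped into one of the three arms. If two such simplices sharing a facet were mapped into different arms, that facet would lie in $\pi^{-1}(0)$. The third arm would then be missed near its relative interior points, contradicting openness.

In a manifold, the maximal simplices around a point are connected through facets. So a neighbourhood of any point of $\pi^{-1}(0)$ is mapped into a single closed arm, which again contradicts openness.

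## 5 Applications

**Affine constraints.** If $g,h,G,H$ are affine with rational coefficients, $\mathcal X$ is a finite union of polyhedra and hence closed. Theorem 3 then applies with no further assumption. This includes equilibria of non-monotone linear complementarity problems that the objective sees only in part. It also includes binary implicit variables, written as $0\le z_i\perp1-z_i\ge0$. The resulting lift is quadratic.

**Multipliers.** Consider a lower-level problem with rational polynomial data, and let $x$ collect the upper- and lower-level primal variables. Whenever the set of primal KKT points is closed, Theorem 3 gives it a faithful description of polynomial size, even if the multipliers are not locally bounded. For twice continuously differentiable data, Fritz John multipliers can be normalized, so Theorem 2 applies to the set of Fritz John points. For a convex, inequality-constrained lower level satisfying Slater's condition, which is the setting of [7], these are exactly the lower-level solutions.

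**Parametrized models.** Let $x=\varphi(z)$, where $z$ ranges over a rational box and $\varphi$ is computed by additions, multiplications and the operation $\max(0,\cdot)$, with rational constants. The relation $y=\max(0,u)$ is the complementarity constraint $0\le y\perp y-u\ge0$, and $\mathcal X$ is compact. Theorem 3 therefore covers low-rank tensors with bounded factors, and the outputs of a ReLU network with bounded weights on a finite rational sample. For any loss, it gives a program of polynomial size whose local minimizers lie exactly over the local minimizers in the space of tensors or outputs.

## 6 Concluding Remarks

For quadratic constraints with rational coefficients and a closed projection, artificial local minimizers are a property of the formulation that can always be removed in polynomial time. The same holds in polynomial size when the implicit variables are bounded and the coefficients are continuous in the other variables.

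The construction has clear limits. It uses doubly exponentially small numbers and is not meant for floating-point computation. It does not make (2) easier to solve, since the true local minimizers remain. Lemma 4 gives only a Hölder estimate, so we do not claim that artificial B-stationary points disappear.

Two questions remain open. The first is whether a lift of polynomial size can also preserve tangent cones, and hence B-stationarity. The second is whether affine data always admit a faithful lift of polynomial size with affine complementarity constraints.

# Appendix

## 7 Proof of a Technical Lemma

***Proof of Lemma 3*** Put $J:=d(N+1)$ and

$$T:=\{(\tau^1,\dots,\tau^{N+1})\in\mathbb R^J\mid\exists a,\ \tau^k\in\mathcal E(a)\text{ for all }k\}.$$

We show that $\Delta_J(K)$ is either contained in $T$ or disjoint from it, and then exclude the first case.

*The alternative.* The set $T$ has an $\exists\forall$ definition of length polynomial in $L$. By (F1), it is described by signs of integer polynomials whose degrees and bit sizes are at most an integer $E=2^{L^{O(1)}}$. Choose $c$ so that $K\ge2^{L^c}$ implies $K>(J+2)E$.

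Let $\sum_\beta c_\beta\tau^\beta$ be one of these polynomials, assumed non-zero. Let $\alpha$ be its smallest exponent in the lexicographic order that compares the last coordinate first. For any other exponent $\beta$, let $k$ be the last index where they differ, so that $\beta_k>\alpha_k$. For $\tau\in\Delta_J(K)$,

$$\frac{\tau^\beta}{\tau^\alpha}\le\tau_k\prod_{j<k}\tau_j^{-\alpha_j}\le\tau_k\,\tau_{k-1}^{-E}\le\tau_{k-1}^{K-E}\le2^{E-K}.$$

There are at most $2^{JE}$ terms, with coefficients at most $2^E$ in absolute value. The terms other than $c_\alpha\tau^\alpha$ therefore sum to at most $2^{(J+2)E-K}\tau^\alpha<|c_\alpha|\tau^\alpha$ in absolute value. Each polynomial has constant sign on $\Delta_J(K)$, which proves the alternative.

*Case (a).* By (F2),

$$\dim T\le N+(d-1)(N+1)=J-1 .$$

So $T$ has empty interior and cannot contain $\Delta_J(K)$.

*Case (b).* The function $\psi(a):=\inf(\mathcal E(a)\cup\{1\})$ is semialgebraic and positive on $\mathcal A$. Put $\mathcal A_0:=\mathcal A$. Let $\mathcal A_{j+1}$ be the set of limits of sequences $a^i\in\mathcal A_j$ with $\psi(a^i)\to0$. These sets are compact and semialgebraic.

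If $\Gamma_j$ is the graph of $\psi$ over $\mathcal A_j$, then $\mathcal A_{j+1}\times\{0\}\subseteq\overline{\Gamma_j}\setminus\Gamma_j$. By (F2), the dimension drops at each step while the sets are non-empty. Hence $\mathcal A_{N+1}=\emptyset$.

Suppose that $\Delta_{N+1}(K)\subseteq T$. We prove by induction on $j=0,\dots,N+1$ that, for every $\tau\in\Delta_{N+1-j}(K)$, some $a\in\mathcal A_j$ has all entries of $\tau$ in $\mathcal E(a)$. For $j=0$ this is the assumption.

Assume the claim for some $j\le N$, and take $\tau\in\Delta_{N-j}(K)$. Append a last entry that tends to zero. The induction hypothesis gives points $a^i\in\mathcal A_j$ such that $\psi(a^i)\to0$ and all entries of $\tau$ lie in $\mathcal E(a^i)$. A cluster point $a$ belongs to $\mathcal A_{j+1}$. By the closedness assumption, all entries of $\tau$ lie in $\mathcal E(a)$.

For $j=N+1$, the claim applied to the empty sequence says that $\mathcal A_{N+1}\ne\emptyset$, a contradiction. □
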